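\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tf}{T_{\mathrm{fin}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}
\title{Approximate Equilibria of LQG Risk-Sensitive Major-Minor Games Need Not Converge: A Sharp Horizon in a Tracking Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Firoozi and Breton construct approximate Nash equilibria of linear-quadratic-Gaussian (LQG) risk-sensitive major-minor games from the equilibrium of the limiting game. We ask the converse question: must an approximate equilibrium be close to the exact one? We answer it for a scalar model in which the minor agents track the major agent and the Nash equilibrium exists and is unique on every horizon. All open-loop $\eps$-Nash equilibria with bounded costs converge to it as $\eps\to0$ if and only if the horizon is at most an explicit critical value. Beyond this value the whole population can be confined near arbitrary targets at prescribed early times, although every minor agent plays an exact best response and the major agent departs from its equilibrium control with vanishing probability. The critical horizon is the same for all finite populations and, when finite, is strictly shorter than that of the limiting game. Limits of finite-player approximate equilibria therefore need not even be limits of approximate equilibria of the limiting game. We also treat coupled matrix systems with solvable consistency equations, a rank condition, a public signal and a sufficiently risk-tolerant major agent. There a dense set of offsets, on an initial time interval, can be added to the minor agents' feedback law without losing the $\eps$-Nash property, though with no uniform bound on costs.
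\end{abstract}
\end{frontmatter}

\section{Introduction}
A risk-sensitive agent, in the sense of Jacobson \cite{Jac}, minimizes the expected exponential of its accumulated cost. Liu, Firoozi and Breton \cite{LFB} brought this criterion into the major-minor LQG mean-field games (MFGs) of Huang \cite{Huang}. They obtain an equilibrium of the limiting game that is unique among linear Markovian strategies. They also show that it yields an $\eps$-Nash equilibrium of the finite game when states and controls are confined to compact sets.

An $\eps$-Nash theorem is one half of the justification of a mean-field model. The other half is its converse, which says that approximate equilibria of large games are described by the limiting game. For additive costs the converse is known in great generality \cite{Lacker,Fischer}. It is natural to try to complete the results of \cite{LFB} in this way.

In this paper we show that this cannot be done in general, and in one family of models we determine exactly how far it can be done. The obstruction comes from the two features that \cite{LFB} combines. A major agent can move the costs of all other agents by an amount of order $b^2$, for any $b$. With exponential costs, doing so with probability $e^{-\kappa b^2}$ can be negligible for the major agent and decisive for the minor agents. They then change their behavior on the overwhelmingly likely event that nothing happens.

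No compactness restriction is imposed. Our contributions are the following.
\begin{itemize}
\item \emph{A sharp horizon.} Consider scalar integrators, where each minor agent pays a terminal penalty of weight $g$ for its distance from the major agent. Let $\delta_0,\delta$ be the major and minor risk sensitivities and $\sigma_0,\sigma>0$ the volatilities, with $\delta(\sigma^2+\sigma_0^2)<1$. Open-loop $\eps$-Nash equilibria with bounded costs all converge to the unique Nash equilibrium if and only if
\[
T\le\frac{1}{g(\delta\nu^2-1)^+},\qquad
\nu^2=\begin{cases}\big(\sqrt{\sigma^2+\sigma_0^2}+\delta_0^{-1/2}\big)^2&\text{for every finite }N,\\[2pt]
\sigma^2+\big(\sigma_0+\delta_0^{-1/2}\big)^2&\text{in the limiting game.}\end{cases}
\]
While the remaining time exceeds this value, the population can be confined near arbitrary targets at finitely many given times. Once it is smaller, the minor agents must asymptotically follow the Nash feedback law (Theorems \ref{thm:stable} and \ref{thm:steer}, Corollary \ref{cor:iff}).

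\item \emph{A gap between the finite and limiting games.} Between the two critical horizons of this model, approximate equilibria of the limiting game converge while those of the finite games need not (Corollary \ref{cor:gap}). Convergence is restored on all horizons if the major agent is $\eps$-optimal after every history (Corollary \ref{cor:cond}).

\item \emph{Coupled systems.} Consider matrix systems with mean-field terms in all dynamics and costs. Assume solvable consistency equations, a rank condition and a public signal. Given $\tau<T$ and a sufficiently small $\delta_0$, the offsets that can be added to the minor agents' law in an $\eps$-Nash equilibrium of a large game are dense in $L^2(0,\tau)$ (Theorem \ref{thm:dense}). Here we obtain neither a sharp threshold nor a uniform bound on costs.
\end{itemize}

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:control} contains the single-agent estimates, Section \ref{sec:game} applies them to major-minor systems, and Section \ref{sec:concl} concludes.

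\section{Literature Review}\label{sec:lit}
\subsection{Risk-Sensitive Mean-Field Game Systems}
Risk-sensitive MFGs were studied in \cite{TZB,MB}, and with a major agent in \cite{LFB}. The strongest approximation results that we know for unbounded LQG costs concern models without a major agent. Wang and Huang \cite{WH} obtain $O(1/N)$-Nash equilibria, and Chen and Huang \cite{CH} prove the $\eps$-Nash property on graphons through exponential error estimates. These results all pass from the limiting equilibrium to the finite game. We know of no earlier result, positive or negative, on the limits of arbitrary approximate equilibria under exponential-of-quadratic costs.

\subsection{Limits of Approximate Equilibria}
For additive costs under growth and coercivity conditions, Lacker \cite{Lacker} shows that limits of full-information open-loop approximate equilibria are weak MFG solutions. See also Fischer \cite{Fischer}, and \cite{LackerCL} for closed-loop strategies. Cardaliaguet, Cirant and Porretta \cite{CCP} prove convergence of the Nash system with a major player, given a classical solution of the master equations. In ergodic games, punishments of observed deviations can produce other limits \cite{CR}. Our tracking example uses no such punishment, since the major agent's control does not depend on what the minor agents do.

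Convergence of approximate equilibria to a unique equilibrium is known as Tikhonov well-posedness \cite{MPP}. That ex ante $\eps$-optimality permits large losses on unlikely histories motivated the contemporaneous notion of Mailath, Postlewaite and Samuelson \cite{MPS}, which Corollary \ref{cor:cond} adapts. Djete and Touzi \cite{DT} study regret bounds that are uniform in the initial state. The dominant role of rare events for a single decision maker appears in \cite{Weitzman,ESS}.

Several of our tools are borrowed. Lemma \ref{lem:var} is a quantitative form of the optimality condition of \cite{LFB}, and Lemma \ref{lem:leqg} is the classical computation of \cite{Jac,Duncan,LFB}. Lemma \ref{lem:steer} uses the logarithmic transformation of risk-sensitive control \cite{FS,BWK}. The feedback used to prove Theorem \ref{thm:stable} is an $H^\infty$-type design \cite{BB}. The ordering of scenarios in Theorem \ref{thm:dense} resembles a lexicographic probability system \cite{BBD}.

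\section{Variational Estimates for LQG Risk-Sensitive Optimal Control Problems}\label{sec:control}
Let $(\mc G_t)_{t\in[0,T]}$ be a filtration. Let $\mc U$ be the space of progressively measurable $\mb R^m$-valued processes with $\E\|u\|^2<\infty$, where $\|u\|$ is the norm of $L^2(0,T)$. Every cost below has the form
\[
J(u)=\E\, e^{\delta\Lambda(u)},\qquad \Lambda(u)=\tfrac12\|\zeta+Lu\|^2 .
\]
Here $\zeta$ is a random element of a separable Hilbert space $\mc H$, and $L:L^2(0,T)\to\mc H$ is a bounded deterministic operator with $\|Lu\|^2\ge c\|u\|^2$ for some $c>0$. We call $\zeta+Lu$ the \emph{output}. It lists the weighted tracking errors and the weighted control.

For a reference control $u^\circ$ with output $O$, put $W=e^{\delta\Lambda(u^\circ)}$, $D=L^*O$ and
\begin{equation}\label{eq:UV}
V_t=\E[W\mid\mc G_t],\qquad U_t=\E[WD_t\mid\mc G_t],\qquad \mc R=\E\int_0^T\frac{|U_t|^2}{V_t}\,dt .
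\end{equation}
The optimality condition of \cite{LFB} reads $U_t/V_t=0$. The quantity $\mc R$ measures its failure.

\begin{lemma}\label{lem:var}
(i) If $J$ is finite somewhere on $\mc U$, it has a unique minimizer.

(ii) Suppose $W\in L^p$ for some $p>1$. Let $v\in\mc U$, let $r$ be a random element of $\mc H$, and suppose $\|v\|$ and $\|r\|$ have moments of all orders. Then
\begin{equation}\label{eq:var}
\E\, e^{\frac\delta2\|O+Lv+r\|^2}\ge\E W+\delta\Big(\frac c8\,\E\|v\|^2-\frac2c\,\mc R-\E\big[W\big(\|O\|\|r\|+\tfrac12\|r\|^2\big)\big]\Big).
\end{equation}
In particular, $u^\circ$ is the minimizer if $\mc R=0$.
\end{lemma}
\begin{proof}
The parallelogram law, convexity of the exponential and $\Lambda\ge0$ give
\[
J(u)+J(u')-2J\big(\tfrac{u+u'}2\big)\ge\tfrac{\delta c}4\,\E\|u-u'\|^2 .
\]
So minimizing sequences are Cauchy, and Fatou's lemma proves (i). For (ii), note that
\[
\tfrac12\|O+Lv+r\|^2-\tfrac12\|O\|^2\ge\langle D,v\rangle+\tfrac c4\|v\|^2-\|O\|\|r\|-\tfrac12\|r\|^2 .
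\]
Use $e^x\ge1+x$, multiply by $W$ and take expectations. H\"older's inequality makes every term on the right integrable. The first two terms give $\E\int_0^T(U_t\tp v_t+\frac c4V_t|v_t|^2)dt$. Since $V_t\ge1$, the integrand is at least $\frac c8|v_t|^2-2|U_t|^2/(cV_t)$. Finally, $J(u)<\infty$ implies that $\|u-u^\circ\|$ has all moments, which gives the last assertion.
\end{proof}

We use the following standard fact, obtained by diagonalizing the covariance operator.
\begin{itemize}
\item[(G)] For a Gaussian element $O$ of $\mc H$, $\E e^{\delta\|O\|^2/2}$ is finite if and only if the covariance has operator norm less than $1/\delta$. Finiteness therefore does not depend on the mean, and it implies $e^{\delta\|O\|^2/2}\in L^p$ for some $p>1$. If in addition $O^N-O$ is Gaussian and tends to $0$ in $L^2$, then $\E e^{\delta\|O^N\|^2/2}\to\E e^{\delta\|O\|^2/2}$, by H\"older's inequality.
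\end{itemize}

Now let $dX_t=(\mb AX_t+\mb Bu_t+f)dt+\Gamma dw_t$, with deterministic $X_0$, deterministic piecewise continuous coefficients and a $\mc G$-Wiener process $w$. Let
\[
\Lambda=\Lambda_{[0,T]}+\tfrac12X_T\tp\mb GX_T,\qquad \Lambda_{[0,t]}=\tfrac12\int_0^t(X\tp\mb QX+u\tp Ru)\,dt',
\]
where $\mb Q,\mb G\ge0$ and $R>0$. With $\mb S=\mb BR^{-1}\mb B\tp-\delta\Gamma\Gamma\tp$ and $\mc A=\mb A-\mb S\Pi$, consider
\begin{align}
-\dot\Pi&=\Pi\mb A+\mb A\tp\Pi-\Pi\mb S\Pi+\mb Q,&\Pi(T)&=\mb G,\label{eq:ric}\\
-\dot s&=\mc A\tp s+\Pi f,&s(T)&=0.\label{eq:s}
\end{align}

\begin{lemma}\label{lem:leqg}
Suppose \eqref{eq:ric} has a solution on $[0,T]$. Let $u^\circ=-R^{-1}\mb B\tp\Pi X+\psi$, where $\psi$ is deterministic, piecewise continuous and equal to $-R^{-1}\mb B\tp s$ on $(t_0,T]$. Then $W\in L^p$ for some $p>1$, and on $(t_0,T]$
\begin{equation}\label{eq:V}
U_t=0,\qquad V_t=\exp\delta\big(\Lambda_{[0,t]}+\tfrac12X_t\tp\Pi X_t+s\tp X_t+C^*(t)\big),
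\end{equation}
where $C^*(t)=\int_t^T\big(\frac12\operatorname{tr}(\Pi\Gamma\Gamma\tp)+s\tp f-\frac12s\tp\mb Ss\big)dt'$.
\end{lemma}
\begin{proof}
Put $\pi_t=\Pi X_t+s$. By It\^o's formula, the exponential in \eqref{eq:V} evolves on $(t_0,T]$ as the stochastic exponential of $\delta\int\pi\tp\Gamma dw$, and it ends at $W$. Since $\pi$ is Gaussian, Novikov's condition holds on short intervals. This proves the formula for $V_t$. For $t_0=0$ it gives $\E W<\infty$. Changing $\psi$ changes only the mean of the output, so (G) gives $W\in L^p$ in all cases.

Under the measure $W\,d\PP/\E W$, Girsanov's theorem and \eqref{eq:ric}--\eqref{eq:s} give
\[
d\pi_t=-(\mb A\tp\pi_t+\mb QX_t)dt+\Pi\Gamma\,d\widehat w_t\quad\text{on }(t_0,T],\qquad\pi_T=\mb GX_T,
\]
for a Wiener process $\widehat w$. Thus $\pi_t$ is the conditional expectation of the pathwise solution $\widetilde\pi_t$ of the same backward equation without noise. Since $D_t=Ru^\circ_t+\mb B\tp\widetilde\pi_t$, we obtain $U_t/V_t=Ru_t^\circ+\mb B\tp\pi_t=0$.
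\end{proof}

We also apply Lemmas \ref{lem:var} and \ref{lem:leqg} on $[\tau,T]$, conditionally on $\mc G_\tau$. The last lemma shows that a hard constraint can be met at finite risk-sensitive cost.

\begin{lemma}\label{lem:steer}
Let $dz_t=u_tdt+\Sigma\,d\beta_t$ be scalar, where $\beta$ is a Wiener process and $0<\delta\Sigma^2<1$. Let $\rho>0$, $y\in\mb R$ and $0<t_*\le t_1\le T$. There is a feedback control such that
\[
|z_{t_1}-y|\le\rho\ \text{ a.s.},\qquad \E\exp\Big(\frac\delta2\int_0^{t_1}u_t^2dt\Big)\le Ce^{C|z_0-y|^2},
\]
where $C$ depends only on $\delta,\Sigma,\rho,t_*,T$.
\end{lemma}
\begin{proof}
Set $\mu=\delta\Sigma^2/(1-\delta\Sigma^2)$, $h(t,z)=\PP(|z+\Sigma\beta_{t_1-t}-y|\le\rho)$ and $u=(\mu/\delta)\,\partial_z\log h$. On compact subsets of $[0,t_1)$ this feedback is smooth and has linear growth in $z$, so the state is well defined there. As $h$ solves the backward heat equation and $\Sigma^2(1+1/\mu)=1/\delta$, It\^o's formula shows that
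\[
S_t=\exp\Big(\frac\delta2\int_0^tu^2dt'\Big)\,h(t,z_t)^{-\mu}
\]
is a positive local martingale. Since $h\le1$, the expectation in the statement is at most $h(0,z_0)^{-\mu}\le Ce^{C|z_0-y|^2}$. In particular $z_t$ has a limit at $t_1$. The limit of $S_t$ is finite, so $h(t,z_t)$ does not tend to $0$. This forces $|z_{t_1}-y|\le\rho$.
\end{proof}

\section{Major-Minor LQG Risk-Sensitive Systems}\label{sec:game}
\subsection{Finite-Population Model}
We take the model of \cite{LFB} with one type of minor agent, constant coefficients, and no affine or cross terms:
\begin{equation}\label{eq:dyn}
\begin{aligned}
dx^0_t&=(A_0x^0_t+F_0x^{(N)}_t+B_0u^0_t)dt+\sigma_0dw^0_t,\\
dx^i_t&=(Ax^i_t+Fx^{(N)}_t+Gx^0_t+Bu^i_t)dt+\sigma dw^i_t,\qquad 1\le i\le N.
\end{aligned}
\end{equation}
States lie in $\mb R^n$ and controls in $\mb R^m$, and $x^{(N)}$ is the average minor state. The Wiener processes $w^0,\dots,w^N$ are independent. Initial states are deterministic and agree among minor agents. With $e^0=x^0-H_0x^{(N)}$ and $e^i=x^i-Hx^0-\widehat Hx^{(N)}$, the costs are
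\begin{equation}\label{eq:cost}
\begin{aligned}
J_0&=\E\exp\frac{\delta_0}2\Big(\int_0^T\big(|e^0_t|_{Q_0}^2+|u^0_t|_{R_0}^2\big)dt+|e^0_T|^2_{\widehat Q_0}\Big),\\
J_i&=\E\exp\frac{\delta}2\Big(\int_0^T\big(|e^i_t|_{Q}^2+|u^i_t|_{R}^2\big)dt+|e^i_T|^2_{\widehat Q}\Big).
\end{aligned}
\end{equation}
Here $|e|_Q^2=e\tp Qe$, the state weights are nonnegative, and $R_0,R,\delta_0,\delta>0$.

As in \cite{LFB}, an admissible control is a square-integrable process adapted to all the noises. A profile of strategies is an \emph{$\eps$-Nash equilibrium} if all costs are finite and no agent can lower its cost by more than $\eps$ with an admissible control, the other strategies being fixed. Since every cost is at least $1$, the gain in $\log J_i$ is then at most $\eps$ too.

\subsection{Infinite-Population Model}
For $N=\infty$, the average $x^{(N)}_t$ is replaced by the mean field $\bar x_t$. This is the conditional mean, given $w^0$, of the state generated by the common strategy of the minor agents. One minor agent cannot affect it. The major agent's controls are adapted to $w^0$, and those of the representative minor agent $i$ are adapted to $(w^0,w^i)$. In this case ``every $i$'' refers to the representative agent.

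\subsection{A Tracking Model and Its Nash Equilibrium}
\begin{assumption}\label{ass:track}
The states are scalar and start at $0$, and
\begin{gather*}
dx^0_t=u^0_tdt+\sigma_0dw^0_t,\qquad dx^i_t=u^i_tdt+\sigma dw^i_t,\\
J_0=\E\exp\Big(\frac{\delta_0}2\|u^0\|^2\Big),\qquad J_i=\E\exp\frac\delta2\Big(\|u^i\|^2+g(x^i_T-x^0_T)^2\Big).
\end{gather*}
Here $g,\sigma,\sigma_0>0$ and $\delta\Sigma^2<1$, where $\Sigma^2=\sigma^2+\sigma_0^2$. Strategies are open-loop, that is, they are admissible processes.
\end{assumption}

Let $\mc G$ be the filtration of minor agent $i$. Put $z^i=x^i-x^0$ and $M^i=\sigma w^i-\sigma_0w^0$, so that $dz^i_t=(u^i_t-u^0_t)dt+dM^i_t$. The major agent's only optimal control is $0$. By Lemmas \ref{lem:var} and \ref{lem:leqg}, for every $T$ and every $N\le\infty$ the unique Nash equilibrium is
\begin{equation}\label{eq:nash}
u^{0,*}=0,\qquad u^{i,*}_t=-\Pi(t)z^i_t,\qquad \Pi(t)=\big(g^{-1}+(1-\delta\Sigma^2)(T-t)\big)^{-1}.
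\end{equation}
This is the equilibrium of \cite{LFB} for this model. Write $x^{i,*}$ and $J^*$ for the minor agents' equilibrium states and cost.

We split $M^i=\lambda\beta^i+\lambda'w^i$, where $\beta^i$ is a Wiener process that the major agent observes:
\[
(\lambda,\beta^i,\lambda')=(\Sigma,M^i/\Sigma,0)\ \text{ if }N<\infty,\qquad(\lambda,\beta^i,\lambda')=(\sigma_0,-w^0,\sigma)\ \text{ if }N=\infty .
\]
The critical horizon is defined by
\begin{equation}\label{eq:Tc}
a=\delta_0^{-1/2},\qquad \nu^2=(\lambda+a)^2+\lambda'^2,\qquad T_c=\frac1{g(\delta\nu^2-1)^+}\in(0,\infty].
\end{equation}
It takes one value $\Tf$ for all finite $N$ and a value $T_\infty$ for $N=\infty$. The two values of $\nu^2$ differ by $2a(\Sigma-\sigma_0)>0$, so $\Tf<T_\infty$ whenever $\Tf$ is finite.

\subsection{$\eps$-Nash Equilibria within the Critical Horizon}
\begin{theorem}\label{thm:stable}
Suppose Assumption \ref{ass:track} holds. Let $\tau\in[0,T)$ satisfy $T-\tau<T_c$, and let $\bar z>0$. There is a function $\omega$, the same for all finite $N$, with $\omega(\eps)\to0$ as $\eps\to0$, such that every $\eps$-Nash equilibrium satisfies
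\[
\E\Big[\one_{\{|z^i_\tau|\le\bar z\}}\int_\tau^T|u^i_t+\Pi(t)z^i_t|^2dt\Big]\le\omega(\eps)\qquad\text{for every }i\ge1 .
\]
If $T<T_c$, then moreover $|J_i-J^*|+\E\sup_t|x^i_t-x^{i,*}_t|^2\le\omega(\eps)$.
\end{theorem}
\begin{proof}
Constants and $o(1)$ terms below are uniform in $N$, $i$ and the equilibrium, as $\eps\to0$. Write $z,M,\beta$ for $z^i,M^i,\beta^i$. Let $E=\{|z_\tau|\le\bar z\}$, and take all norms and integrals over $[\tau,T]$. Put
\[
\Lambda(u;u^0)=\tfrac12\|u\|^2+\tfrac g2\Big(z_\tau+\int(u-u^0)dt+M_T-M_\tau\Big)^2 .
\]
Since $J_0\le1+\eps$, we have $\E\|u^0\|^{2k}\le C_k\eps$ for each integer $k\ge1$. Let $u^*$ be the control process generated from $z_\tau$ by the feedback $-\Pi z$ when $u^0$ is replaced by $0$. Put $\Lambda^*=\Lambda(u^*;0)$. By (G), $\one_Ee^{\delta\Lambda^*}$ is bounded in $L^p$ for some $p>1$.

\emph{(I) A robust control.} Since $T-\tau<T_c$, there is $\delta'>\delta$ such that
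\[
P(t)=\big(g^{-1}+(1-\delta'\nu^2)(T-t)\big)^{-1}
\]
is positive and finite on $[\tau,T]$. Let $z^\flat$ and $u^\flat=-Pz^\flat$ be generated from $z_\tau$ under the actual $u^0$. Put $\Lambda^\flat=\Lambda(u^\flat;u^0)$ and $\gamma=\delta'Pz^\flat$. It\^o's formula gives
\[
\delta'\Lambda^\flat=\frac{\delta'}2\Big(P(\tau)z_\tau^2+\Sigma^2\int Pdt\Big)+\int\gamma\,dM-\int\gamma u^0dt-\frac{\nu^2}2\int\gamma^2dt .
\]
Write $\nu^2=\lambda'^2+\lambda(\lambda+a)+a(\lambda+a)$ and $\alpha=a/(\lambda+a)$. Then
\[
-\gamma u^0-\tfrac12a(\lambda+a)\gamma^2\le\tfrac12\alpha\delta_0(u^0)^2 .
\]
Let $Z$ and $Z'$ be the terminal values of the stochastic exponentials of $(\lambda+a)\int\gamma\,d\beta$ and $\lambda'\int\gamma\,dw^i$. On $E$ we obtain
\[
e^{\delta'\Lambda^\flat}\le C\,(ZZ')^{1-\alpha}\big(Z'e^{\delta_0\|u^0\|^2/2}\big)^\alpha .
\]
For finite $N$ we have $Z'=1$. For $N=\infty$, the process $w^i$ is independent of $w^0$. Hence $ZZ'$ is a stochastic exponential and $\E[Z'\mid w^0]\le1$, while $u^0$ is a function of $w^0$. In both cases H\"older's inequality yields $\E[\one_Ee^{\delta'\Lambda^\flat}]\le CJ_0^\alpha$. Thus $\one_Ee^{\delta\Lambda^\flat}$ is also bounded in $L^p$ for some $p>1$.

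\emph{(II) A slow transition from $u^*$ to $u^\flat$.} Define
\[
Y_t=1+\sup_{\tau\le t'\le t}|M_{t'}-M_\tau|+\|u^0\|_{L^2(\tau,t)},\qquad Y=Y_T .
\]
The variable $Y^2$ has a uniformly bounded exponential moment, and $|u^*_t|+|u^\flat_t|\le CY_t$ on $E$. Let $\eta=4/\log\log(1/\eps)$ and $\chi(y)=\min(1,\eta\log y)$, and set
\[
\widetilde u_t=u^*_t+\chi(Y_t)(u^\flat_t-u^*_t).
\]
We have $0\le(\chi(Y)-\chi(Y_t))Y_t\le\eta Y_t\log(Y/Y_t)\le\eta Y$. So on $E$ the control $\widetilde u$ is within $C\eta Y$ of the convex combination $(1-\chi(Y))u^*+\chi(Y)u^\flat$. Also $\Lambda(u^*;u^0)\le\Lambda^*+CY\|u^0\|$, and $\chi(Y)<1$ implies $Y\le e^{1/\eta}$. Convexity of $\Lambda$ therefore gives, on $E$,
\begin{equation}\label{eq:interp}
\Lambda(\widetilde u;u^0)\le\max(\Lambda^*,\Lambda^\flat)+C\eta Y^2+Ce^{1/\eta}\min(\|u^0\|,e^{1/\eta}).
\end{equation}
The last term never exceeds $Ce^{2/\eta}=C\sqrt{\log(1/\eps)}$. It is at most $C$ outside the event $\{\|u^0\|>e^{-1/\eta}\}$, whose probability is $O(\eps\sqrt{\log(1/\eps)})$. Hence the exponentials of the last two terms of \eqref{eq:interp} are bounded in any given $L^q$, $q<\infty$, for small $\eps$. By (I) and H\"older's inequality, $\one_Ee^{\delta\Lambda(\widetilde u;u^0)}$ is uniformly integrable.

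Moreover $\|\widetilde u-u^*\|\le C\eta Y^2$ on $E$, so $\one_E(\Lambda(\widetilde u;u^0)-\Lambda^*)\to0$ in probability. It follows that
\begin{equation}\label{eq:upper}
\E\big[\one_Ee^{\delta\Lambda(\widetilde u;u^0)}\big]=\E\big[\one_Ee^{\delta\Lambda^*}\big]+o(1).
\end{equation}

\emph{(III) Comparison.} Let $\Phi=\E[e^{\delta\Lambda(u^i;u^0)}-e^{\delta\Lambda(\widetilde u;u^0)}\mid\mc G_\tau]$ on $E$. Agent $i$ may switch to $\widetilde u$ at time $\tau$ on $E\cap\{\Phi>0\}$. The cost factor accumulated before $\tau$ is at least $1$, so $\eps$-optimality gives $\E[\one_E\Phi]\le\eps$.

Apply \eqref{eq:var} conditionally on $\mc G_\tau$, with $u^\circ=u^*$, $v=u^i-u^*$, $c=1$, $\mc R=0$ and $r=(0,-\sqrt g\int u^0dt)$. After integration over $E$, the term containing $r$ is $o(1)$ by H\"older's inequality. With \eqref{eq:upper} this gives
\[
\frac\delta8\,\E\big[\one_E\|u^i-u^*\|^2\big]-o(1)\le\E\big[\one_Ee^{\delta\Lambda(u^i;u^0)}\big]-\E\big[\one_Ee^{\delta\Lambda^*}\big]\le\eps+o(1).
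\]
Since $u^i_t+\Pi z_t=u^i_t-u^*_t+\Pi\int_\tau^t(u^i-u^*-u^0)dt'$, the first assertion follows. The second is the case $\tau=0$, where $E$ has probability one and $u^*=u^{i,*}$.
\end{proof}

\subsection{$\eps$-Nash Equilibria beyond the Critical Horizon}
\begin{theorem}\label{thm:steer}
Suppose Assumption \ref{ass:track} holds, $1\le N\le\infty$ and $T>T_c$. Let $0<\tau_1<\dots<\tau_\ell<T-T_c$, let $y_1,\dots,y_\ell\in\mb R$, and let $\rho>0$. For every $\eps>0$ there is an $\eps$-Nash equilibrium such that
\begin{itemize}
\item[(i)] $u^0\equiv0$ with probability at least $1-\eps$;
\item[(ii)] every minor agent plays an exact best response, and $J_i\le C$ with $C$ independent of $\eps$ and $N$;
\item[(iii)] with probability at least $1-\eps$, $|x^i_{\tau_k}-x^0_{\tau_k}-y_k|\le4\rho$ for every $k$ and every $i\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
We fix $N$ and let a parameter $b$ tend to infinity.

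\emph{(I) Episodes.} In an episode the major agent first makes a large displacement. It then repeats, with a delay, the noise that it observes acting on one minor agent.

Fix $k$, an integer $q\ge2$ and $\theta\in(0,1)$. Put $\Delta=(T-\tau_k)/q$ and $t_j=\tau_k+j\Delta$. For a minor agent $i$ and a sign $\iota=\pm1$, episode $(k,i,\iota)$ is the control
\[
u^0_t=\begin{cases}-(\iota b-y_k)/\Delta,&t\in[t_0,t_1),\\
-\theta a\,(\beta^i_{t_j}-\beta^i_{t_{j-1}})/\Delta,&t\in[t_j,t_{j+1}),\quad1\le j<q.\end{cases}
\]
Its conditional cost to the major agent is
\begin{equation}\label{eq:majorepisode}
(1-\theta^2)^{-(q-1)/2}\exp\Big(\frac{(\iota b-y_k)^2}{2a^2\Delta}\Big).
\end{equation}
During the episode, minor agent $l$ has
\[
z^l_T=z^l_{\tau_k}-y_k+\iota b+\int_{\tau_k}^Tu^l_tdt+M^l_T-M^l_{\tau_k}+\theta a\,(\beta^i_{T-\Delta}-\beta^i_{\tau_k}).
\]
It therefore controls a scalar integrator whose noise has a deterministic variance rate. The rate is $\Sigma^2$ after $T-\Delta$. Before that time it equals $\nu_\theta^2=(\lambda+\theta a)^2+\lambda'^2$ if $l=i$. If $l\ne i$, which occurs only for finite $N$, it is at most $(\Sigma+\theta a)^2=\nu_\theta^2$. Suppose that
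\begin{equation}\label{eq:Pk}
P_k^{-1}:=g^{-1}+(1-\delta\Sigma^2)\Delta+(1-\delta\nu_\theta^2)(T-\tau_k-\Delta)>0 .
\end{equation}
The reciprocal of the Riccati solution is piecewise affine and is positive at $T$, $T-\Delta$ and $\tau_k$. So the solution exists on $[\tau_k,T]$. By Lemmas \ref{lem:var} and \ref{lem:leqg}, the least conditional cost of agent $l$ on $[\tau_k,T]$ is
\begin{equation}\label{eq:minorepisode}
C_{kl}\exp\big(\kappa_{kl}(z^l_{\tau_k}-y_k+\iota b)^2\big),\qquad 1\le C_{kl}\le C_{ki},\quad 0<\kappa_{kl}\le\kappa_{ki}=\kappa_k:=\delta P_k/2 .
\end{equation}

Since $T-\tau_k>T_c$, we can fix $q$ so large that the expression in \eqref{eq:Pk} is negative at $\theta=1$. It is positive at $\theta=0$. We can therefore fix $\theta\in(0,1)$ for which it is positive and so small that
\begin{equation}\label{eq:kappa}
\kappa_k>\frac1{2a^2\Delta}.
\end{equation}
These choices are made for each $k$. They do not depend on $b$ and are the same for all finite $N$.

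\emph{(II) The major agent's strategy.} Let $\eta=b^{-3}$, and call $[\tau_k-\eta,\tau_k]$ the $k$th window. The variable
\[
\xi_k=\eta^{-1/2}\big(2w^0_{\tau_k-\eta/2}-w^0_{\tau_k-\eta}-w^0_{\tau_k}\big)
\]
is standard normal. It is independent of $\mc G_{\tau_k-\eta}$ and of the total increments of all the noises over the window. For large $b$, choose disjoint intervals $I_{k,i,\iota}$, one for each episode with first index $k$, each of Gaussian measure
\[
p_k=\exp\big(-\kappa_k(b+2\rho)^2\big).
\]
The major agent plays $0$ until the first $\tau_k$ at which $\xi_k$ lies in some $I_{k,i,\iota}$. It then runs episode $(k,i,\iota)$ until time $T$. The probability of an episode tends to $0$, which proves (i). By \eqref{eq:majorepisode} and \eqref{eq:kappa}, $J_0\to1$. The major agent is therefore $\eps$-optimal for large $b$.

\emph{(III) The minor agents' costs.} Put $\tau_0=0$ and consider the following control for agent $l$. While no episode has begun, it uses Lemma \ref{lem:steer} on $[\tau_{k-1},\tau_k-\eta]$ to ensure $|z^l_{\tau_k-\eta}-y_k|\le\rho$, and it plays $0$ in the window. If an episode begins, it continues optimally. If none has begun by time $\tau_\ell$, it continues with \eqref{eq:nash}.

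Let $\Xi_k\sim\mc N(0,\Sigma^2\eta)$ be the increment of $M^l$ over the $k$th window. The first steering phase has bounded cost. The steering or final phase that follows $\tau_k$ has conditional cost at most $Ce^{C\Xi_k^2}$, whose expectation stays bounded as $\eta\to0$. By \eqref{eq:minorepisode} and the independence of $\xi_k$ and $\Xi_k$, each episode at $\tau_k$ adds to the conditional cost at time $\tau_k-\eta$ at most
\[
Cp_k\,\E\exp\big(\kappa_k(b+\rho+|\Xi_k|)^2\big)\le C'e^{-2\kappa_k\rho b}.
\]
Here we used $b^2\eta\to0$. There are finitely many episodes, so for large $b$ these terms sum to less than $1$. Conditioning backward over $k$ bounds the total cost by a constant $C$ that is independent of $b$ and $N$. By Lemma \ref{lem:var}(i), each minor agent has a best response, and we let it play that response. This proves (ii) and the $\eps$-Nash property.

\emph{(IV) Confinement.} Fix $(k,i,\iota)$, and let $\Xi_k$ now refer to agent $i$. Let $E\in\mc G_{\tau_k-\eta}$ be the event that no episode has begun before $\tau_k$ and $\iota(z^i_{\tau_k-\eta}-y_k)\ge3\rho$. The event
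\[
E\cap\{\xi_k\in I_{k,i,\iota}\}\cap\{\iota\Xi_k\ge0\}
\]
has probability $\PP(E)p_k/2$. On it, $z^i_{\tau_k}-y_k+\iota b=\iota d+v$, where $d\ge b+3\rho$ and $v$ is the integral of $u^i$ over the window. The control in the window adds at least $\delta v^2/(2\eta)$ to the exponent, and
\[
\frac{\delta v^2}{2\eta}+\kappa_k(\iota d+v)^2\ge\frac{\kappa_kd^2}{1+P_k\eta}.
\]
By \eqref{eq:minorepisode},
\[
C\ge J_i\ge\frac{\PP(E)}2\exp\Big(\kappa_k\Big[\frac{(b+3\rho)^2}{1+P_k\eta}-(b+2\rho)^2\Big]\Big).
\]
The exponent is $2\kappa_k\rho b+O(1)$, so $\PP(E)\to0$.

If no episode has begun before $\tau_k$, then $|z^i_{\tau_k}-z^i_{\tau_k-\eta}|\le\sqrt\eta\,\|u^i\|+|\Xi_k|$. This tends to $0$ in probability, because $\E\|u^i\|^2\le2C/\delta$. A union bound over the finitely many triples $(k,i,\iota)$ proves (iii).
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose Assumption \ref{ass:track} holds and $1\le N\le\infty$. The following are equivalent.
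\begin{itemize}
\item[(a)] Along every sequence of $\eps$-Nash equilibria with $\eps\to0$ and bounded costs, $\sup_t|x^i_t-x^{i,*}_t|\to0$ in probability for every $i\ge1$.
\item[(b)] $T\le T_c$.
\end{itemize}
\end{corollary}
\begin{proof}
Under \eqref{eq:nash}, $z^i_{\tau_1}$ is a nondegenerate Gaussian variable. So Theorem \ref{thm:steer} excludes (a) if $T>T_c$.

Now let $T\le T_c$. Bounded costs make $\|u^i\|$ and $\sup_t|z^i_t|$ bounded in $L^2$. Theorem \ref{thm:stable}, with $\bar z$ arbitrarily large, shows that $\int_\tau^T|u^i+\Pi z^i|dt\to0$ in probability for each $\tau>0$. The integral over $[0,\tau]$ has expectation $O(\sqrt\tau)$. Hence $\int_0^T(|u^i+\Pi z^i|+|u^0|)dt\to0$ in probability, and Gr\"onwall's inequality gives (a).
\end{proof}

\begin{corollary}\label{cor:gap}
Suppose Assumption \ref{ass:track} holds, $\Tf<T<T_\infty$ and $0<\tau<T-\Tf$. In the $\eps$-Nash equilibria of the limiting game, $\bar x_\tau-x^0_\tau$ converges in $L^2$, as $\eps\to0$, to a fixed centered Gaussian variable. Yet for every $y\in\mb R$, $\rho>0$ and positive sequence $\eps_N\to0$, the finite games have $\eps_N$-Nash equilibria with uniformly bounded costs and
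\[
\PP\big(|x^{(N)}_\tau-x^0_\tau-y|\le\rho\big)\to1 .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:stable} with $N=\infty$ and condition on $w^0$. Then apply Theorem \ref{thm:steer} for each finite $N$, with $\rho/4$ in place of $\rho$.
\end{proof}

\begin{remark}[Size of the critical horizons]
For $\delta=g=1$, $\delta_0=4$, $\sigma=3/5$ and $\sigma_0=1/4$, we have $\Tf=400/129$ and $T_\infty=\infty$. The gap arises because, in a finite game, the major agent can pick one minor agent at random and amplify its individual noise. The factor $1/N$ lost in this choice is negligible on the scale $e^{\kappa b^2}$.

Both horizons are finite whenever $\delta_0\le\delta$. If $\delta,\delta_0\to0$ with a fixed ratio $\delta/\delta_0>1$, both tend to $1/(g(\delta/\delta_0-1))$. Convergence can thus fail on a fixed horizon under arbitrarily weak risk aversion.
\end{remark}

\begin{corollary}\label{cor:cond}
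Suppose Assumption \ref{ass:track} holds, and let $T$ be arbitrary. Consider the $\eps$-Nash equilibria that satisfy, for every $t$,
\[
\E\Big[\exp\Big(\frac{\delta_0}2\int_t^T|u^0|^2dt'\Big)\,\Big|\,\mc G_t\Big]\le1+\eps\quad\text{a.s.}
\]
For these, $|J_i-J^*|+\E\sup_t|x^i_t-x^{i,*}_t|^2\to0$ as $\eps\to0$, uniformly in $N$ and $i\ge1$.
\end{corollary}
\begin{proof}
Since $\delta\Sigma^2<1$, there is $\widetilde\delta_0$ with $\delta(\Sigma+\widetilde\delta_0^{-1/2})^2\le1$. The process $f=\widetilde\delta_0|u^0|^2/2$ satisfies $\E[\int_t^Tf\,dt'\mid\mc G_t]\le\widetilde\eps:=\widetilde\delta_0\eps/\delta_0$. Iterated conditioning (Khas'minskii's lemma) gives $\E(\int_0^Tf\,dt)^k\le k!\,\widetilde\eps^{\,k}$. Hence $\E\exp\int_0^Tf\,dt\le(1-\widetilde\eps)^{-1}$ for small $\eps$. The profile is thus an $O(\eps)$-Nash equilibrium of the model with $\widetilde\delta_0$ in place of $\delta_0$. That model has $T_c=\infty$, so Theorem \ref{thm:stable} applies.
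\end{proof}

\subsection{Coupled Systems}
In the tracking model, the average state enters no dynamics and no cost. We now return to \eqref{eq:dyn}--\eqref{eq:cost} and show that non-convergence persists with these couplings.

Following \cite{LFB}, we use the extended states $X^0=(x^0,\bar x)$ and $X^i=(x^i,x^0,\bar x)$, with input matrices $\mb B_0=[B_0;0]$ and $\mb B=[B;0;0]$. Semicolons denote stacking. Put
\begin{gather*}
K_0=R_0^{-1}\mb B_0\tp\Pi_0,\qquad K=R^{-1}\mb B\tp\Pi=[K_1\ K_2\ K_3],\\
\bar A=A+F-B(K_1+K_3),\qquad\bar G=G-BK_2,\\
\mb A_0=\begin{bmatrix}A_0&F_0\\ \bar G&\bar A\end{bmatrix},\qquad
\mb A=\begin{bmatrix}A&[G\ \ F]\\0&\mb A_0-\mb B_0K_0\end{bmatrix}.
\end{gather*}
The \emph{consistency equations} require $\Pi_0$ and $\Pi$ to solve \eqref{eq:ric} with the data $(\mb A_0,\mb B_0,\delta_0)$ and $(\mb A,\mb B,\delta)$, respectively. The volatilities and weights are those induced by \eqref{eq:dyn}--\eqref{eq:cost}. This is a terminal value problem for an autonomous polynomial ODE.

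We consider the feedback laws of \cite{LFB} with offsets $(\varphi,\psi)$:
\begin{equation}\label{eq:offset}
u^0=-K_0X^0+\varphi,\qquad u^i=-KX^i+\psi,\qquad d\bar x_t=(\bar A\bar x_t+\bar Gx^0_t+B\psi_t)dt,\quad\bar x_0=x^i_0 .
\end{equation}
In the finite game the agents compute $\bar x$ from the observed path of $x^0$. In the limiting game $\bar x$ is the mean field. The equilibrium of \cite{LFB} has $\varphi=\psi=0$.

\begin{assumption}\label{ass:gen}
(a) $Q>0$, $\widehat Q=gQ$ for some $g\ge0$, and $B\tp QHB_0$ is invertible. (b) The consistency equations with $\delta_0=0$ have a solution on $[0,T]$. (c) One coordinate $\check w$ of $w^0$ does not enter the dynamics.
\end{assumption}

Condition (a) holds in the toy model and in the numerical example of \cite{LFB}. Condition (b) holds at least for small $T$. Condition (c) is met by adding a zero column to $\sigma_0$, which leaves the consistency equations unchanged.

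\begin{theorem}\label{thm:dense}
Suppose Assumption \ref{ass:gen} holds and $0<\tau<T$. There is $\bar\delta>0$ such that the following holds whenever $0<\delta_0<\bar\delta$. For every $\psi^\circ\in L^2(0,\tau;\mb R^m)$ and $\eps>0$ there are $N_0$ and deterministic offsets $(\widehat\varphi,\widehat\psi)$, vanishing after $\tau$, such that
\begin{itemize}
\item[(i)] $\|\widehat\psi-\psi^\circ\|_{L^2(0,\tau)}\le\eps$;
\item[(ii)] for $N_0\le N\le\infty$ there is an $\eps$-Nash equilibrium of the form \eqref{eq:offset}, whose offsets are adapted to $\check w$ and equal $(\widehat\varphi,\widehat\psi)$ with probability at least $1-\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
For small $\delta_0$ the consistency equations have a solution on $[0,T]$, and it depends continuously on $\delta_0$. We work in the limiting model until step (IV). For deterministic offsets, \eqref{eq:s} and the best-response rule become
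\begin{align}
-\dot s_0&=\mc A_0\tp s_0+\Pi_0[0;B\psi],&\varphi&=-R_0^{-1}\mb B_0\tp s_0,\label{eq:s0}\\
-\dot s&=\mc A\tp s+\Pi[0;B_0\varphi;B\psi],&\psi&=-R^{-1}\mb B\tp s,\label{eq:s1}
\end{align}
for the major and minor agents, respectively. For piecewise continuous $\varphi$, let $(s^\varphi,\psi^\varphi)$ solve \eqref{eq:s1} with $s(T)=0$.

\emph{(I) A costly disturbance with no earlier effect.} Let $e^\varphi$ be the change in $e^i$ caused by applying $(\varphi,\psi^\varphi)$ on $[\tau,T]$. It is deterministic and linear in $\varphi$. We have $\dot e^\varphi=-HB_0\varphi+\mc K\varphi$, where $\mc K\varphi$ is a linear expression in $s^\varphi$ and the changes of the states. Thus $\mc K$ is compact on $L^2(\tau,T)$. Since $HB_0$ is injective, the map $\varphi\mapsto e^\varphi$ has a finite-dimensional kernel.

Choose a $(3n+1)$-dimensional space of continuous functions on which this map is injective at $\delta_0=0$. By continuity, there is $\kappa>0$ such that, on this space and for all small $\delta_0$,
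\begin{equation}\label{eq:harm}
\frac\delta2\int_\tau^T|e^\varphi_t|_Q^2dt\ge3\kappa\|\varphi\|^2 .
\end{equation}
For each such $\delta_0$, the space contains a unit vector $\varphi^\flat$ with $s^{\varphi^\flat}(\tau)=0$. Extend $\varphi^\flat$ by zero. Then $s^{\varphi^\flat}=0$ on $[0,\tau]$.

The disturbance $\varphi^\flat$, with its response, shifts the major agent's output by a deterministic vector $O^\flat$. Both $\|O^\flat\|$ and the covariance of that output are bounded uniformly for small $\delta_0$. The covariance does not depend on deterministic offsets. By (G), we can choose $\bar\delta$ so that, for $\delta_0<\bar\delta$,
\begin{equation}\label{eq:cheap}
2\delta_0\|O^\flat\|^2\le\kappa/2,\qquad\E\,e^{2\delta_0\|O\|^2}<\infty,
\end{equation}
where $O$ is the major agent's output under any deterministic offsets.

\emph{(II) Scenarios.} Let $\Pi_{12}$ be the $(x^i,x^0)$ block of $\Pi$, and put $\Theta=B\tp\Pi_{12}B_0$. This function is analytic. We have $\Theta(T)=-gB\tp QHB_0$, and $\dot\Theta(T)=B\tp QHB_0$ if $g=0$. So $\det\Theta$ has finitely many zeros in $[0,T]$. By density, we may assume that $\psi^\circ$ is continuous and vanishes near these zeros. Then
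\[
\varsigma=-\Pi\,[0;B_0\Theta^{-1}R\psi^\circ;0]
\]
is continuous on $[0,\tau]$ and satisfies $-R^{-1}\mb B\tp\varsigma=\psi^\circ$.

Let $t_k=k\tau/\ell$ for $0\le k\le\ell$. The values $s^\varphi(t_k)$ form a linear, hence closed, subspace of $\mb R^{3n}$. Concentrating $\varphi$ just after $t_k$ shows that this subspace contains $\varsigma(t_k)$. Choose $\varphi_k$ on $[t_k,T]$ with $s^{\varphi_k}(t_k)=\varsigma(t_k)$.

Define $(\widehat\varphi,\widehat\psi)$ to be zero after $\tau$. On $[0,\tau]$, obtain them by solving \eqref{eq:s0}--\eqref{eq:s1} backward. Here $s_0$ is continuous with $s_0(\tau)=0$, while $s$ restarts from $\varsigma(t_k)$ at the right end of each interval $(t_{k-1},t_k]$. Gr\"onwall's inequality bounds $s_0$ and $s$ uniformly in $\ell$. Hence $|s(t)-\varsigma(t_k)|\le C/\ell$ on $(t_{k-1},t_k]$. Fix $\ell$ so large that (i) holds.

For $1\le k\le\ell$ and a parameter $b_k>0$, scenario $k$ uses $(\widehat\varphi,\widehat\psi)$ up to time $t_k$. It then uses $(\varphi,\psi^\varphi)$ with $\varphi=\varphi_k+b_k\varphi^\flat$. Scenario $\ell+1$ uses $(\widehat\varphi,\widehat\psi)$ throughout.

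Let $W^k,D^k,U^k,V^k$ be the quantities \eqref{eq:UV} of a minor agent in scenario $k$. Among the parameters $b_1,\dots,b_\ell$, they depend at most on $b_k$. In scenario $k$, the function $s$ has no jump on $(t_{k-1},T]$ and solves \eqref{eq:s1} there with $s(T)=0$. Lemma \ref{lem:leqg} gives
\begin{equation}\label{eq:Uk}
U^k_t=0\qquad\text{for }t>t_{k-1},\quad1\le k\le\ell+1 .
\end{equation}
For $k\le\ell$ and $t\in(t_{k-1},t_k]$, formula \eqref{eq:V} shows that $b_k$ enters $V^k_t$ only through the deterministic factor $e^{\delta C^*(t_k)}$. Jensen's inequality and \eqref{eq:harm} give $\E V^k_t=\E W^k\ge e^{2\kappa b_k^2}$ for large $b_k$. With $p_k=e^{-\kappa b_k^2}$, we conclude that
\begin{equation}\label{eq:dom}
p_kV^k_t\to\infty\quad\text{a.s. as }b_k\to\infty,\qquad t\in(t_{k-1},t_k].
\end{equation}

\emph{(III) Mixing the scenarios.} Put $p_{\ell+1}=1-\sum_{k\le\ell}p_k$. Draw a scenario $\mathsf k$ with law $(p_k)$, independently of the noises in the dynamics, and reveal at time $t_k$ whether $\mathsf k=k$. By \eqref{eq:Uk}, the minor agent's quantity $\mc R$ is
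\[
\mc R=\sum_{k=1}^\ell\E\int_{t_{k-1}}^{t_k}\frac{|\sum_{j>k}p_jU^j_t|^2}{\sum_{j\ge k}p_jV^j_t}\,dt
\le\ell\sum_{k=1}^\ell\sum_{j>k}\E\int_{t_{k-1}}^{t_k}\frac{|U^j_t|^2}{p_kV^k_t+V^j_t}\,dt .
\]
By the Cauchy--Schwarz inequality, $\E\int_0^T|U^j_t|^2/V^j_t\,dt\le\E[W^j\|D^j\|^2]<\infty$. For fixed $b_{k+1},\dots,b_\ell$, the $k$th summand therefore tends to $0$ as $b_k\to\infty$, by \eqref{eq:dom} and dominated convergence. Choosing $b_\ell,b_{\ell-1},\dots,b_1$ large, in this order, makes $\mc R$ arbitrarily small.

Mark the corresponding quantities of the major agent with a subscript $0$. By \eqref{eq:s0} and Lemma \ref{lem:leqg}, $U^{\ell+1}_0$ vanishes on $[0,T]$. The Cauchy--Schwarz inequality, the bound $W_0\|D_0\|^2\le Ce^{\delta_0\|O_0\|^2}$ and \eqref{eq:cheap} give
\[
\mc R_0\le\sum_{k\le\ell}p_k\,\E\big[W_0^k\|D^k_0\|^2\big]\le C\sum_{k\le\ell}e^{-\kappa b_k^2/2}.
\]
Let $c$ be the least eigenvalue of $R$ and $R_0$. We fix the $b_k$ so that $2\delta\mc R/c$, $2\delta_0\mc R_0/c$ and $\sum_{k\le\ell}p_k$ are all at most $\eps/2$.

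\emph{(IV) The public signal and the finite game.} For small $\eta>0$, put $\xi_k=(\check w_{t_k+\eta}-\check w_{t_k})/\sqrt\eta$. Let $\mathsf k$ be the first $k\in\{1,\dots,\ell\}$ for which $\xi_k$ exceeds a given level, and let $\mathsf k=\ell+1$ if there is none. Choose the levels so that $\mathsf k$ has law $(p_k)$. If $\mathsf k\le\ell$, the agents keep $(\widehat\varphi,\widehat\psi)$ until $t_{\mathsf k}+\eta$ and then use the offsets of scenario $\mathsf k$. Otherwise they keep $(\widehat\varphi,\widehat\psi)$ throughout. These offsets are adapted to $\check w$ and differ from those of (III) by $O(\sqrt\eta)$ in $L^2(0,T)$.

Enlarge the filtration by revealing $\xi_k$ at time $t_k$. The noises in the dynamics remain Wiener processes, and the calculation in (III) is unchanged. Every admissible deviation is adapted to the enlarged filtration.

Suppose minor agent $i$ uses a control $u$ while the others follow \eqref{eq:offset}. Then
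\[
\Big(x^i,\ x^0,\ \bar x,\ N^{-1}\textstyle\sum_{j\ge1,\,j\ne i}x^j\Big)
\]
solves a closed linear SDE of fixed dimension. Its coefficients converge as $N\to\infty$, and the noise of its last component is $O(N^{-1/2})$. In the limiting equation the last component equals $\bar x$. For a deviation of the major agent the same holds for $(x^0,\bar x,x^{(N)})$.

The deviating agent's output is therefore $\zeta^{N,\eta}+L^Nu$. Let $\zeta+Lu$ be its output in (III). As $(N,\eta)\to(\infty,0)$, with $N=\infty$ allowed, we have $L^N\to L$ in operator norm. Moreover, given $\mathsf k$, the difference $\zeta^{N,\eta}-\zeta$ is Gaussian and tends to $0$ in $L^2$. The outputs under the prescribed strategies converge in the same sense. By (G), the prescribed cost converges to its value $\E W$ in (III).

It suffices to consider deviations of cost at most $\E W+1$. For these, $\|u\|$ has uniformly bounded moments of every order. Hence $r=\zeta^{N,\eta}-\zeta+(L^N-L)u$ tends to $0$ in every $L^q$ with $q<\infty$, uniformly in $u$. Apply \eqref{eq:var} with $v=u-u^\circ$, where $u^\circ$ is the agent's control in (III). The cost of the deviation is at least $\E W-\eps/2-o(1)$. Taking $\eta$ small and $N_0$ large proves (ii).
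\end{proof}

\section{Conclusions}\label{sec:concl}
The $\eps$-Nash theorem for LQG risk-sensitive major-minor games has no general converse, even when the equilibrium is unique and the Riccati equations are solvable on every horizon. In the tracking model, the converse holds for open-loop equilibria with bounded costs exactly up to the horizon \eqref{eq:Tc}. This is the blow-up horizon of the minor agents' Riccati equation after $\delta_0^{-1/2}$ is added to the volatility that the major agent observes.

We have not found the critical horizon for coupled systems. In the proof of Theorem \ref{thm:dense} the minor agents' costs grow as the parameters $b_k$ increase, and we do not know whether they can be kept bounded there.

\end{document}
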